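# THE STEP-SIZE CONSTANT FOR TWO COMPONENTS: A FACTOR-FOUR BRACKET AT $K=2$ AND THE SHARP EXPONENT AS $K\to\infty$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yun, Sra and Jadbabaie conjectured that $\|W_{\rm ss}\|\le\|W_{\rm rs}\|\le\|W_{\rm gd}\|$ whenever the $n$ update matrices satisfy $(1-\eta)I\preceq A_i\preceq I$ with $\eta$ small enough. We study $n=2$. Let $\eta^*_{2,K}$ be the supremum of the constants $\eta$ that work for $K$ epochs in every dimension. A recent counterexample gave $\frac14\le\eta^*_{2,2}\le1-\frac1{389765}$ and asked for the gap to be closed. We prove
$$1-\tfrac1{10000}\ \le\ \eta^*_{2,2}\ <\ 1-\tfrac1{40000},$$
which narrows the range of $1-\eta^*_{2,2}$ from a factor of about $3\times10^5$ to a factor of $4$. We then treat all epoch counts. The constant $\eta=0.99$ works for every $K$ and every dimension, so the conjecture is true at $n=2$. Moreover,
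$$1-\eta^*_{2,K}=\exp\Big(-(\pi+o(1))\sqrt{K\log4}\Big)\qquad(K\to\infty).$$
The positive results for the single-shuffle inequality need a condition-number bound on only one of the two matrices. The matching counterexamples for large $K$ have dimension $O(\sqrt K)$.

## 1. Introduction

**1.1. Three sampling schemes.** On a quadratic finite sum, a gradient step on the $i$-th component acts on the error through a symmetric matrix $A_i$. Single shuffling keeps one random order for all $K$ epochs, random reshuffling redraws the order in each epoch, and gradient descent averages the components. With $P_\sigma=A_{\sigma(1)}\cdots A_{\sigma(n)}$, the expected update matrices are
$$W_{\rm ss}=\frac1{n!}\sum_\sigma P_\sigma^K,\qquad W_{\rm rs}=\Big(\frac1{n!}\sum_\sigma P_\sigma\Big)^K,\qquad W_{\rm gd}=\Big(\frac1n\sum_iA_i\Big)^{nK}.$$
Yun, Sra and Jadbabaie [1] conjectured that there is a constant $\eta_{n,K}\in(0,1]$, independent of the dimension $d$, such that
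$$(1-\eta_{n,K})I\preceq A_i\preceq I\ \text{ for all }i\quad\Longrightarrow\quad\|W_{\rm ss}\|\le\|W_{\rm rs}\|\le\|W_{\rm gd}\|.\tag{1}$$
Here $\|\cdot\|$ is the spectral norm.

The second inequality is now well understood. Peng [3] proved it for $\eta=1/(4n^2+1)$, and Liu [4] showed that the best constant has order $n^{-1/2}$. The first inequality fails for every $\eta$ at $n=3$, $K=2$ [3]. Neither paper treats the first inequality at $n=2$.

**1.2. The case $n=2$.** Write $A,B$ for the two matrices, $N=AB$, and $\operatorname{sym}X=\frac12(X+X^\top)$. For two components, $\|W_{\rm rs}\|\le\|W_{\rm gd}\|$ holds for all positive semidefinite $A,B$ [5]. So (1) comes down to
$$\|\operatorname{sym}(N^K)\|\le\|\operatorname{sym}N\|^K.\tag{2}$$
Call $\eta\in(0,1]$ *admissible for $K$* if (1) holds with this constant at $n=2$ in every dimension. Let $\eta^*_{2,K}$ be the supremum of the admissible values.

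Inequality (2) is unaffected by rescaling $A$ or $B$. Hence $\eta<1$ is admissible exactly when (2) holds for all positive definite pairs with condition numbers at most $1/(1-\eta)$. The closest earlier results are these.

| regime | statement | source |
|---|---|---|
| $d=2$, all $K$ | (2) holds for all positive semidefinite pairs | [1], Thm. 4 |
| all $d$, $K=2^m$ | $\eta=1/(2K)$ is admissible | [1], Thm. 3 |
| $d=4$, $K=2$ | (2) fails for a pair with condition numbers at most $389765$ | [2], Thm. 4.3 |

The last two rows give $\frac14\le\eta^*_{2,2}\le1-\frac1{389765}$, which is Proposition 4.8 of [2]. That paper refutes the belief, expressed in [1], that $\eta_{2,K}=1$ works, and leaves the size of the constant open.

**1.3. Results.** All statements concern $n=2$.

- **A better counterexample** (Theorem 3.1). At $K=2$, $d=4$, inequality (2) fails for an explicit integer pair with condition numbers below $40000$.
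- **A lower bound of the same order** (Theorem 4.1). At $K=2$, inequality (2) holds in every dimension if $\operatorname{cond}A\le10^4$ and $B\succeq0$. Consequently (Corollary 4.2),
$$0.9999\le\eta^*_{2,2}<0.999975 .$$
- **The conjecture holds at $n=2$** (Theorem 4.3). For every $K$ and $d$, inequality (2) holds if $\operatorname{cond}A\le\max\{100,\,16K(K-1)\}$ and $B\succeq0$. In particular $\eta=0.99$ is admissible for every $K$.
- **The sharp exponent** (Theorems 5.1 and 6.1, Corollary 6.3). We have
$$\lim_{K\to\infty}\frac1{\sqrt K}\log\frac1{1-\eta^*_{2,K}}=\pi\sqrt{\log4}=3.698\ldots$$

The partial results of [1] led its authors to suggest that $\eta_{n,K}$ might have order $1/(nK)$. For two components the best constant instead tends to $1$.

**1.4. What is not claimed.** We do not find the exact value of $\eta^*_{2,2}$, and we give no rate of convergence in the limit above. That limit concerns constants valid in all dimensions at once, and our counterexamples for large $K$ have growing dimension. We prove nothing about $n\ge3$. The comparison is between expected update matrices, not expected losses.

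## 2. The objects

**2.1. Accretive matrices.** A real square matrix $X$ is *accretive* if $v^\top Xv\ge0$ for all real $v$. We use the following standard facts.

- Sums of accretive matrices are accretive, and so are inverses when they exist.
- If $X$ is accretive, then $\|(w-X)^{-1}\|\le1/|\operatorname{Re}w|$ for $\operatorname{Re}w<0$, and $(X-I)(X+I)^{-1}$ is a contraction.
- If $E$ is a contraction and $I-E$ is invertible, then $(I+E)(I-E)^{-1}$ is accretive.

For positive definite $A,B$,
$$N=A^{1/2}\,(A^{1/2}BA^{1/2})\,A^{-1/2}.\tag{3}$$
So $N$ is diagonalisable with positive spectrum, and $h(N)$ is defined for any function $h$ on that spectrum.

Call a positive definite pair *normalised* if $\|\operatorname{sym}N\|<1$. In that case $I+N$ and $I-N$ are accretive, and the spectrum of $N$ lies in $(0,1)$.

**2.2. Two lemmas.**

**Lemma 2.1** (reduction). *Fix $K$ and $\kappa$. Suppose that $I\pm N^K$ are accretive for every normalised pair with $\operatorname{cond}A\le\kappa$. Then (2) holds whenever $A\succ0$, $\operatorname{cond}A\le\kappa$ and $B\succeq0$.*

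*Proof.* The hypothesis says that $\|\operatorname{sym}(N^K)\|\le1$ for normalised pairs. For $B\succ0$, apply it to $(A,tB)$ and let $t\uparrow1/\|\operatorname{sym}N\|$. The semidefinite case follows by continuity. ☐

**Lemma 2.2** (functions of $N$). *Let $A,B\succ0$ and $\operatorname{cond}A\le\kappa$, and put $R=(\kappa+1)/(2\sqrt\kappa)$. Let $h$ be a function on the spectrum of $N$.*

(i) $\|h(N)\|\le\sqrt\kappa\,\max|h|$.

(ii) *If $h$ takes values in $[\alpha,\beta]$, where $0<\alpha<\beta$ and $\frac{\beta+\alpha}{\beta-\alpha}\ge R$, then $h(N)$ is accretive.*

*Proof.* Part (i) follows from (3). For (ii), write $h=\frac{\alpha+\beta}2+e$ with $|e|\le\frac{\beta-\alpha}2$. For a real unit vector $v$, the Kantorovich inequality states that $(v^\top Av)(v^\top A^{-1}v)\le R^2$. By (3) and Cauchy–Schwarz,
$$|v^\top e(N)v|\le\tfrac{\beta-\alpha}2\,\|A^{1/2}v\|\,\|A^{-1/2}v\|\le\tfrac{\beta-\alpha}2R\le\tfrac{\alpha+\beta}2.\qquad☐$$

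Part (ii) is in the spirit of Strang's criterion for the positivity of $AB+BA$ [6].

## 3. The counterexample

**3.1. The data.** Let $J$ be the $4\times4$ matrix that reverses the coordinates, and put
$$A=\begin{pmatrix}87000&0&0&-2\\0&3000&-298&15\\0&-298&169&21\\-2&15&21&6\end{pmatrix},\qquad B=JAJ.$$
We obtained this pair by imposing the symmetry $B=JAJ$ and tuning the entries, guided by the second witness of [2]. Its product is
$$N=\begin{pmatrix}522004&1827000&1305000&-348000\\58500&595804&-1788000&1305000\\-3765&-100724&595804&1827000\\606&-3765&58500&522004\end{pmatrix},\qquad N^\top=JNJ .$$

**Theorem 3.1** (failure below condition number $40000$). *The matrices $A$ and $B$ are positive definite, with $\operatorname{cond}A=\operatorname{cond}B<40000$. With $\rho=1632000$,*
$$\|\operatorname{sym}(N^2)\|>\rho^2\ge\|\operatorname{sym}N\|^2 .$$

*Proof.* (1) *Conditioning.* The absolute row sums give $A\preceq87002\,I$. The leading $3\times3$ block of $A-2.2I$ is positive definite, since $2997.8\cdot166.8-298^2=411229.04>0$. Its Schur complement is
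$$3.8-\frac4{86997.8}-\frac{1547299.8}{411229.04}>3.8-0.001-3.77>0 .$$
Hence $\operatorname{cond}A\le87002/2.2<40000$. The matrix $B$ has the same eigenvalues as $A$.

(2) *The bound on $\operatorname{sym}N$.* On the two planes $\{(x,y,\pm y,\pm x)\}$, the matrix $N+N^\top$ acts as
$$C_+=\begin{pmatrix}696614&3186735\\3186735&-697116\end{pmatrix},\qquad C_-=\begin{pmatrix}1391402&584265\\584265&3080332\end{pmatrix}.$$
Both $2\rho I+C_+$ and $2\rho I-C_+$ are positive definite, because $2.566\cdot3.960>3.187^2$. The matrix $C_-$ is positive definite. So is $2\rho I-C_-$, because $1.872\cdot0.183>0.585^2$. Thus $\|\operatorname{sym}N\|\le\rho$.

(3) *The violating vector.* Take $v=(7,-3,3,-7)^\top$. Then $Jv=-v$, $v^\top v=116$, and
$$Nv=(4524028,\,-15876912,\,-10725771,\,-3462991)^\top .$$
Therefore
$$v^\top N^2v=-(Nv)^\top J(Nv)=-309250908102808,$$
whereas $116\rho^2=308957184000000$. ☐

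## 4. Explicit admissible constants

Both proofs in this section build the required matrix from accretive pieces. One piece is a nearly constant function of $N$, which Lemma 2.2(ii) controls.

**4.1. Two epochs.**

**Theorem 4.1** (validity up to condition number $10^4$). *Let $A\succ0$ with $\operatorname{cond}A\le10^4$, and let $B\succeq0$. Then (2) holds at $K=2$, in every dimension.*

*Proof.* Take a normalised pair, and write $N=S+\Omega$ with $S$ symmetric and $\Omega$ skew. As observed in [2, Remark 5.1], $\operatorname{sym}(N^2)=S^2+\Omega^2\preceq S^2$. So $I-N^2$ is accretive. By Lemma 2.1, it remains to treat $I+N^2$.

For $0<\lambda<1$ put
$$\Phi=1+\lambda^2-\frac1{5(1+\lambda)},\qquad a=\frac1{3(1-\lambda)},\qquad b=\frac{8(1-\lambda)}5,\qquad h=\frac{\Phi(a+b)-ab}{4a+b-\Phi}.$$
Since $(I+N)^{-1}$ is accretive, it suffices to show that $\Phi(N)$ is accretive.

Multiplying the numerator and denominator of $h$ by $75(1-\lambda^2)$ gives $h=P/(5Q)$, where
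$$P=76-47\lambda+41\lambda^2+25\lambda^3-120\lambda^4+120\lambda^5,$$
$$Q=32-7\lambda-24\lambda^2+24\lambda^3+15\lambda^4>0 .$$
We claim that
$$\tfrac{16}{35}\le h\le\tfrac{19}{40}\quad\text{on }(0,1).\tag{4}$$
The upper bound follows from
$$19Q-8P=\lambda(1-\lambda)\big[120(2\lambda-1)^2(2\lambda+1)+(195\lambda^2-301\lambda+123)\big].$$
For the lower bound, substitute $\lambda=t/(1+t)$ with $t>0$:
$$\begin{aligned}(1+t)^5(7P-16Q)&=25t^5-253t^4+702t^3+3t^2-117t+20\\&=t(5t^2-27t+7)^2+(3t^2-18t+4)^2+8t^4+11t^3+(33t^2-22t+4).\end{aligned}$$
In each identity the final quadratic has negative discriminant. This proves (4).

For the interval in (4), $\frac{\beta+\alpha}{\beta-\alpha}=52.2$, while $R=50.005$ at $\kappa=10^4$. So $H=h(N)$ is accretive by Lemma 2.2(ii). The matrices $X=a(N)$ and $Z=b(N)$ are accretive because $I-N$ is.

The definition of $h$ rearranges to
$$\Phi=h+a-\frac{(h-a)^2}{h+a+b}.$$
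Given a real vector $v$, put $x=(H+X+Z)^{-1}(X-H)v$. Then
$$H(v+x)+X(v-x)=\Phi(N)v,\qquad H(v+x)-X(v-x)+Zx=0 .$$
Pair the first equation with $v$ and the second with $x$, and add:
$$v^\top\Phi(N)v=(v+x)^\top H(v+x)+(v-x)^\top X(v-x)+x^\top Zx\ge0 .\qquad☐$$

The form of this decomposition is borrowed from network synthesis: it is a Brune section [7] with load $h$.

**Corollary 4.2** (the bracket). *The constant $\eta=1-\frac1{10000}$ is admissible for $K=2$, and $\eta^*_{2,2}<1-\frac1{40000}$.*

*Proof.* Combine Theorems 4.1 and 3.1 with the description of admissibility in Section 1.2. ☐

**4.2. Every epoch count.**

**Theorem 4.3** (the conjecture at $n=2$). *Let $K\ge1$, let $A\succ0$ with $\operatorname{cond}A\le\max\{100,\,16K(K-1)\}$, and let $B\succeq0$. Then (2) holds, in every dimension. In particular $\eta=0.99$ is admissible for every $K$.*

*Proof.* The case $K=1$ is trivial, and $K=2$ is contained in Theorem 4.1. Let $K\ge3$ and take a normalised pair. For $x>1$ define
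$$U(x)=\frac{(x+1)^K+(x-1)^K}{(x+1)^K-(x-1)^K},\qquad V(x)=\frac1{U(x)} .$$
If $x=\coth t$, then $U=\coth Kt$ and $V=\tanh Kt$. Since $\sinh Kt\ge K\sinh t$,
$$0<-V'(x)=\frac{K\sinh^2t}{\cosh^2Kt}<\frac{K\sinh^2t}{\sinh^2Kt}=U'(x)\le\frac1K .\tag{5}$$

Put $s=2/(1-\lambda)$, so that $s>2$ and $s(N)$ is accretive. Then $E=(s(N)-I)(s(N)+I)^{-1}$ is a contraction with spectrum in $(0,1)$. Hence $U(s(N))=(I+E^K)(I-E^K)^{-1}$ is accretive, and so is its inverse $V(s(N))$.

Since $(s-2)/s=\lambda$, we can write
$$\frac2{1-\lambda^K}=1+U(s-1)=U(s)+h_1,\qquad\frac2{1+\lambda^K}=1+V(s-1)=V(s)+h_2 .$$
By (5), $h_1\in[1-\frac1K,1]$ and $h_2\in[1,1+\frac1K]$. Lemma 2.2(ii) therefore makes $h_1(N)$ and $h_2(N)$ accretive whenever $R\le2K-1$. This holds for $\kappa=16K(K-1)$, because
$$4R^2=\kappa+2+\kappa^{-1}<4(2K-1)^2 .$$
So $(I\mp N^K)^{-1}$ are accretive, and hence so are $I\mp N^K$. Lemma 2.1 finishes the case $K\ge4$, where $16K(K-1)>100$.

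For $K=3$ we need $\kappa=100$, that is, $R=5.05$. The function $U'$ is increasing, because $\sinh Kt/\sinh t$ increases with $t$. Thus $U(s)-U(s-1)\ge U(2)-U(1)=\frac1{13}$, and $h_1\in[\frac23,\frac{12}{13}]$. Lemma 2.2(ii) then allows $R\le6.2$ for $h_1$ and $R\le7$ for $h_2$. ☐

## 5. Many epochs: how far the inequality holds

**Theorem 5.1** (lower bound for the exponent). *Let $0<\theta<\sqrt{\log4}$. There is $K_0$, depending only on $\theta$, with the following property. For $K\ge K_0$, inequality (2) holds in every dimension whenever $A\succ0$, $\operatorname{cond}A\le e^{\pi\theta\sqrt K}$ and $B\succeq0$.*

The idea is to write $v^\top N^Kv$ as an average of $\operatorname{Re}(1-iy/K)^K$ against a probability density in $y$. The modulus of $(1-iy/K)^K$ is about $e^{y^2/2K}$, which exceeds $1$. However, the bound on $\operatorname{cond}A$ prevents the density from concentrating on favourable phases. Fejér's inequality quantifies the resulting cancellation.

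**5.1. Setting.** Choose $b\in(1,\sqrt2)$ such that $\gamma:=b^6\theta^2/\log4<1$. Put $T=\theta\sqrt K$ and $\kappa=e^{\pi T}$. Throughout this section $K$ is large, and the constants $c,C>0$ and those in $O(\cdot)$ depend only on $\theta$.

Fix a normalised pair with $\operatorname{cond}A\le\kappa$, and a real unit vector $v$. By Lemma 2.1, it suffices to prove $|v^\top N^Kv|\le1$.

The matrix $M=K(I-N)$ is accretive with spectrum in $(0,K)$. We have $N^K=f(M)$, where $f(w)=(1-w/K)^K$. Define
$$r(w)=v^\top(w-M)^{-1}v,\qquad q(w)=r(w)+r(-w),\qquad p(y)=-\tfrac1\pi q(iy).$$
Then
$$p(y)=\tfrac2\pi\operatorname{Re}\,v^\top(iy+M)^{-1}v\ge0,\qquad p(y)=\tfrac2\pi\,v^\top M(y^2+M^2)^{-1}v .$$
Put $P=M(I+M)^{-1}$. Integrating the second formula eigenvalue by eigenvalue gives
$$\int_0^\infty p(y)\,dy=1,\qquad Q:=\int_0^\infty\frac{y^2}{1+y^2}\,p(y)\,dy=v^\top Pv .\tag{6}$$
The quantity $Q$ can be arbitrarily small, so every error term below is bounded by a multiple of $Q$.

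We will also use
$$|f(x+iy)|\le Ce^{-x}\qquad(0\le x\le K+1,\ |y|\le6T).\tag{7}$$
Indeed $|1-x/K|\le e^{-x/K}$ in this range, so $|f(x+iy)|^{2/K}\le e^{-2x/K}(1+Cy^2/K^2)$.

**5.2. Two estimates.**

**Lemma 5.2** (growth of $q$). *For $y\ge\frac12$ and all real $x$,*
$$|q(x+iy)|\le CKQ\,e^{T|x|/y}.$$
*On the line $\operatorname{Re}w=K+1$ we have $|q(w)|\le C\sqrt\kappa\,Q$.*

*Proof.* Let $w=x+iy$ with $y>0$, and put $\alpha=\arg w$ and $\delta=1/T$. Accretivity and Lemma 2.2(i) give
$$\|w(w-M)^{-1}\|\le\frac1{\sin\delta}\quad\text{for }\alpha\ge\tfrac\pi2+\delta,\qquad\|(w-M)^{-1}\|\le\frac{e^{\pi T/2}}y\quad\text{for all }\alpha .$$
The function $w(w-M)^{-1}$ is bounded and holomorphic on the sector $\delta\le\alpha\le\frac\pi2+\delta$. The three-lines theorem, applied in the variable $\log w$, bounds its norm there by $e^{T(\pi/2+\delta-\alpha)}/\sin\delta$. Outside the sector we use the two displayed bounds directly. Since $|\frac\pi2-\alpha|\le|x|/y$, in all cases
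$$\|(w-M)^{-1}\|\le CTy^{-1}e^{T|x|/y}.\tag{8}$$
The same bound holds at $\bar w$, because $M$ is real.

Next, with $\xi=(I+M)^{-1}v$, we have $Q=(\xi+M\xi)^\top M\xi\ge\|Pv\|^2$. Likewise $Q\ge\|P^\top v\|^2$. The identity
$$(w-M)^{-1}=\frac Iw+\frac P{w^2}+\frac{1+w}{w^2}\,P\big[(1+w)(w-M)^{-1}-I\big]P$$
can be checked on each eigenvalue. For $|w|\ge\frac12$ it yields
$$|r(w)-1/w|\le CQ\big(1+\|(w-M)^{-1}\|\big).$$
The terms $\pm1/w$ cancel in $q$. The first claim now follows from (8), and the second from Lemma 2.2(i). ☐

For $Y>0$ let $\mathcal R_Y=\{x+iy:0\le x\le Y,\ Y\le y\le2Y\}$.

**Lemma 5.3** (decay off the axis gives cancellation on it). *Let $\psi$ be a smooth function on $\mathbb R$ with support in $[1,2]$. Let $F$ be holomorphic near $\mathcal R_Y$ and satisfy $|F(x+iy)|\le De^{-\nu x/Y}$ on $\mathcal R_Y$, where $\nu\ge1$. Then*
$$\Big|\int\psi(y/Y)F(iy)\,dy\Big|\le C_\psi\,DY\nu^{-10}.$$

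*Proof.* Rescale so that $Y=1$, and put
$$F_*(w)=\frac1{9!}\int_{1+i}^w(w-\zeta)^9F(\zeta)\,d\zeta,\qquad\text{so that }F_*^{(10)}=F .$$
For $w=iy$, integrate vertically to $1+iy$ and then horizontally. This gives $|F_*(iy)|\le CD(e^{-\nu}+\nu^{-10})$. Now integrate by parts ten times. ☐

**5.3. Proof of Theorem 5.1.** Fix a smooth $\psi\ge0$ supported in $(1,b^2)$ such that $\sum_{j\in\mathbb Z}\psi(y/b^j)=1$ for $y>0$. Let $Y_*$ be the least power of $b$ with $Y_*\ge2T$, and put
$$\chi(y)=\sum_{b^j<Y_*}\psi(y/b^j).$$
This is a fixed function of $y/Y_*$. It equals $1$ on $(0,Y_*]$ and $0$ on $[bY_*,\infty)$.

*Step 1: a representation on the imaginary axis.* We show that
$$v^\top N^Kv=\int_0^\infty\chi(y)\operatorname{Re}f(iy)\,p(y)\,dy+O(K^{-2}Q).\tag{9}$$
In the upper half-plane define $\Gamma(w)=\int_{K+1}^wf(\zeta)q(\zeta)\,d\zeta$. For $t>0$, the rectangle with corners $\pm it$ and $K+1\pm it$ encloses every pole of $r(w)$ and no pole of $r(-w)$. Cauchy's formula gives
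$$v^\top N^Kv=\frac1{2\pi i}\oint fq\,dw=\int_0^t\operatorname{Re}f(iy)\,p(y)\,dy+\frac1\pi\operatorname{Im}\Gamma(it).\tag{10}$$

To estimate $\Gamma$ on $\mathcal R_{Y_*}$, integrate upward from $K+1$ and then to the left. By (7) and Lemma 5.2, the vertical part is $O(Te^{-K}\sqrt\kappa\,Q)$. On the horizontal part $T/y\le\frac12$, so the integrand is $O(KQe^{-\operatorname{Re}\zeta/2})$. Hence
$$|\Gamma(x+iy)|\le CKQe^{-x/2}\quad\text{on }\mathcal R_{Y_*}.$$
Multiply (10) by $-\chi'(t)$ and integrate over $t$. Lemma 5.3, with $\nu=Y_*/2\ge T$, bounds the contribution of $\Gamma$ by $CKQT^{-10}$. This proves (9).

*Step 2: one piece of the partition.* Let $Y=b^j$ with $\frac12\le Y<Y_*$. We show that
$$\Big|\int\psi(y/Y)f(iy)\,p(y)\,dy\Big|\le\Big(1-\frac cK\Big)\int\psi(y/Y)\,p(y)\,dy+O(K^{-3}Q).\tag{11}$$
Write $f(iy)=a(y)g(iy)$, where
$$a(y)=(1+y^2/K^2)^{K/2}\le e^{y^2/2K},\qquad g(w)=\Big(\frac{K-w}{K+w}\Big)^{K/2}.$$
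We use the principal branch on $|w|<K$, so $|g(iy)|=1$. The inequality $\frac{1-s}{1+s}\le e^{-2s}$, with $s=2Kx/(K^2+|w|^2)$, gives
$$|g(w)|\le\exp\Big(-\frac x{1+|w|^2/K^2}\Big)\le e^{-x/\sqrt b}\qquad(w=x+iy\in\mathcal R_Y).$$

Push the positive measure $\psi(y/Y)a(y)p(y)\,dy$ forward to the unit circle by $y\mapsto g(iy)$. Its moments are
$$c_m=\int\psi(y/Y)\,a(y)\,g(iy)^m\,p(y)\,dy\qquad(m\in\mathbb Z).$$
The left side of (11) is $|c_1|$.

Put $L=\lfloor bT/Y\rfloor$ and let $m>L$, so that $mY>bT$. By (7) and Lemma 5.2, on $\mathcal R_Y$,
$$|fg^{m-1}q|\le CKQe^{-\nu x/Y},\qquad\nu=\frac{mY}{\sqrt b}-T\ge(b^{-1/2}-b^{-1})\,mY .$$
Lemma 5.3 gives $|c_m|\le CKQY(mY)^{-10}$. Using $mY>T$ and $Y\ge\frac12$, we obtain
$$\Delta:=\sum_{|m|>L}|c_m|\le CKQT^{-8}=O(K^{-3}Q).$$
If $L=0$, then $|c_1|\le\Delta$ and (11) follows.

Suppose $L\ge1$. The moments are absolutely summable, so the measure has the continuous nonnegative density $\sum_mc_me^{-imt}$ with respect to $dt/2\pi$. Therefore $\Delta+\sum_{|m|\le L}c_me^{-imt}\ge0$ for all $t$.

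Fejér's inequality [8] states that a nonnegative trigonometric polynomial $\sum_{|m|\le L}d_me^{imt}$ satisfies $|d_1|\le d_0\cos\frac\pi{L+2}$. Thus
$$|c_1|\le(c_0+\Delta)\cos\frac\pi{L+2}.$$
Now $\cos\frac\pi{L+2}\le2^{-1/L^2}$. This is an equality for $L=1$. For $L\ge2$ it follows from $L+2\le2L$, $\cos x\le e^{-x^2/2}$ on $[0,\frac\pi2]$, and $\pi^2/8>\log2$.

On the support of $\psi(y/Y)$ we have $y\le b^3T/L$, so $a(y)\le2^{\gamma/L^2}$. Hence
$$|c_1|\le2^{-(1-\gamma)/L^2}\int\psi(y/Y)\,p(y)\,dy+\Delta .$$
Since $\gamma<1$ and $L\le2bT$, this proves (11).

*Step 3: summation.* The pieces with $Y<\frac12$ are supported in $(0,1)$. There the binomial expansion of $\operatorname{Re}f(iy)$ alternates with decreasing terms, so
$$\tfrac12\le\operatorname{Re}f(iy)\le1-\frac{K-1}{2K}y^2+\frac{y^4}{24}\le1-\frac{y^2}4 .$$
The remaining $O(\log K)$ pieces satisfy (11). Insert these bounds into (9) and use $0\le\chi\le1$ and (6):
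$$|v^\top N^Kv|\le\int_0^\infty\Big(1-\frac cK\,\frac{y^2}{1+y^2}\Big)p(y)\,dy+O(K^{-2}Q)=1-\Big(\frac cK-O(K^{-2})\Big)Q .$$
This is at most $1$ once $K$ exceeds a threshold depending only on $\theta$. ☐

The constant $\log4$ comes from the case $L=1$, where the amplitude $e^{y^2/2K}$ competes with Fejér's factor $\frac12$. The next section shows that this obstruction occurs.

## 6. Many epochs: matching counterexamples

**Theorem 6.1** (upper bound for the exponent). *Let $\theta>\sqrt{\log4}$. For all sufficiently large $K$, inequality (2) fails for a real positive definite pair of dimension $O_\theta(\sqrt K)$ whose condition numbers are both at most $4e^{\pi\theta\sqrt K}$.*

**6.1. Pairs from analytic functions.** We use the classical compression of a multiplication operator to a model space, as in Sarason [9].

Let $H^2$ be the Hardy space of the right half-plane, with $\|F\|^2=\frac1{2\pi}\int|F(iy)|^2dy$. For distinct $u_j>0$, the normalised reproducing kernels $k_j(w)=\sqrt{2u_j}/(w+u_j)$ span
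$$\mathcal K=H^2\ominus\beta H^2,\qquad\beta(w)=\prod_j\frac{u_j-w}{u_j+w}.$$
Their Gram matrix $G_{ij}=2\sqrt{u_iu_j}/(u_i+u_j)$ is real and positive definite.

**Lemma 6.2** (the model pair). *Let $z$ be bounded and holomorphic on the right half-plane, with every $z(u_j)>0$. Put*
$$D=\operatorname{diag}(z(u_j)),\qquad A=G,\qquad B=G^{-1/2}DG^{-1/2}.$$
*Then for every $k\ge1$,*
$$\|\operatorname{sym}(N^k)\|=\max_{F\in\mathcal K,\ \|F\|=1}\big|\operatorname{Re}\langle z^kF,F\rangle\big| .$$
*If the nodes are consecutive terms of a geometric progression with ratio $e^\delta$, where $0<\delta\le1$, then $\operatorname{cond}G\le2e^{\pi^2/\delta}$.*

*Proof.* The adjoint of multiplication by $z$ sends $k_j$ to $z(u_j)k_j$. The unitary map $\sum c_jk_j\mapsto G^{1/2}c$ identifies its restriction to $\mathcal K$ with $G^{1/2}DG^{-1/2}=N$. This proves the first claim.

For geometric nodes, $G_{ij}=\operatorname{sech}((i-j)\delta/2)$ is a Toeplitz matrix. By Poisson summation its symbol is
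$$\frac{2\pi}\delta\sum_{m\in\mathbb Z}\operatorname{sech}\frac{\pi(t+2\pi m)}\delta,\qquad|t|\le\pi .$$
The sum lies between $e^{-\pi^2/\delta}$ and $2$. The eigenvalues of $G$ lie between the extreme values of the symbol. ☐

**6.2. Proof of Theorem 6.1.** Choose $\theta_0$ with $\sqrt{\log4}<\theta_0<\theta$. Since $\int_{\mathbb R}\operatorname{sech}=\pi$, we can choose $\ell$ such that
$$\Lambda:=\frac\theta{\pi\theta_0}\int_{-\ell}^\ell\operatorname{sech}s\,ds>1 .$$
Put $y_0=\theta_0\sqrt K$ and $\delta=\pi/(\theta\sqrt K)$. Take the $O(\sqrt K)$ nodes $u_j=y_0e^{j\delta}$ with $|j|\le\ell/\delta$, and the function
$$z=1-\frac1\Xi,\qquad\Xi(w)=\frac Kw+\sigma(w),\qquad\sigma(w)=\frac{w^2+y_0^2}{w^2+y_0w+y_0^2}.$$
The term $\sigma$ keeps $z^K$ bounded. It vanishes at $iy_0$, so $z$ is close to $1-w/K$ near that point.

*Step 1: bounds on $z$.* On the imaginary axis, $|\sigma|\le1$ and
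$$\operatorname{Re}\Xi(iy)=\operatorname{Re}\sigma(iy)=\frac{(y_0^2-y^2)^2}{(y_0^2-y^2)^2+y_0^2y^2}\ge0 .$$
It follows that $\operatorname{Re}\Xi>0$ in the open right half-plane. On the axis, $\operatorname{Re}\Xi$ vanishes only at $\pm iy_0$, where $\Xi\ne0$. Also $z(0)=1$ and $z(\infty)=0$. So the rational function $z$ is bounded and holomorphic on the right half-plane, with $\operatorname{Re}z\le1$.

On the axis we use $|z|^2=1+(1-2\operatorname{Re}\Xi)/|\Xi|^2$.

- If $|y|\le y_0/2$ or $|y|\ge2y_0$, then $\operatorname{Re}\Xi\ge\frac12$, so $|z|\le1$.
- Otherwise $|\Xi|\ge K/(2y_0)-1$, so $|z-1|=O(K^{-1/2})$ and $|z|^2\le1+O(K^{-1})$.

For large $K$ we conclude that $|\operatorname{Re}z|\le1$, and that $|z^K|$ is bounded independently of $K$.

At the nodes, $\Xi(u_j)\ge K/u_j\ge2$ for large $K$, so $z(u_j)\in[\frac12,1)$. Lemma 6.2 therefore gives a real positive definite pair with
$$\|\operatorname{sym}N\|\le1,\qquad\operatorname{cond}A\le2e^{\pi\theta\sqrt K},\qquad\operatorname{cond}B\le4e^{\pi\theta\sqrt K}.$$
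It remains to show that $\|\operatorname{sym}(N^K)\|>1$.

*Step 2: the limit near $iy_0$.* Let $w=i(y_0+t)$ with $t$ bounded. Then $\sigma(w)=O(K^{-1/2})$, so $1/\Xi(w)=w/K+O(K^{-3/2})$. Consequently, with $\omega_K=e^{-iK\arctan(y_0/K)}$,
$$\overline{\omega_K}\,z\big(i(y_0+t)\big)^K\longrightarrow e^{\theta_0^2/2}e^{-it}.\tag{12}$$

Next, write $\beta(iy)=e^{-i\varphi(y)}$, where $\varphi'(y)=\sum_j2u_j/(u_j^2+y^2)$. As a Riemann sum,
$$\varphi'(y_0)=y_0^{-1}\sum_j\operatorname{sech}(j\delta)\longrightarrow\Lambda .$$
Also $\varphi'(y_0+t)/\varphi'(y_0)\to1$ uniformly for bounded $t$. Hence
$$\beta\big(i(y_0+t)\big)/\beta(iy_0)\longrightarrow e^{-i\Lambda t}.\tag{13}$$

*Step 3: the violating vector.* Translate by $iy_0$, which is a unitary operation on $H^2$. Then identify $H^2$ with $L^2(0,\infty)$ by the Paley–Wiener theorem. Multiplication by $e^{-sw}$ becomes the right shift $V_s$ by $s$. Along any subsequence, pass to a further subsequence on which $\omega_K\to\omega$, where $|\omega|=1$.

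The functions in (12) and (13) are uniformly bounded. By dominated convergence, the corresponding multiplication operators and their adjoints converge strongly. In particular:

- multiplication by $z^K$ tends to $e^{\theta_0^2/2}\omega V_1$;
- the orthogonal projection $\Pi_K$ onto $\mathcal K$ tends to $I-V_\Lambda V_\Lambda^*$, which is the projection onto $L^2(0,\Lambda)$.

Take a unit vector $\phi$ supported in $(0,\min\{1,\Lambda-1\})$, and put $\xi=\phi+\omega V_1\phi$. Then $\xi\in L^2(0,\Lambda)$, so $\Pi_K\xi\to\xi$. The vectors $\phi$, $V_1\phi$ and $V_2\phi$ have disjoint supports, so
$$\|\xi\|^2=2,\qquad\langle\omega V_1\xi,\xi\rangle=1 .$$
Apply Lemma 6.2 with $F=\Pi_K\xi/\|\Pi_K\xi\|$. Since the subsequence was arbitrary,
$$\liminf_{K\to\infty}\|\operatorname{sym}(N^K)\|\ge\tfrac12e^{\theta_0^2/2}>1 .\qquad☐$$

**Corollary 6.3** (the sharp exponent). *As $K\to\infty$,*
$$1-\eta^*_{2,K}=\exp\Big(-(\pi+o(1))\sqrt{K\log4}\Big).$$

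*Proof.* Let $0<\theta_-<\sqrt{\log4}<\theta_+$. For large $K$, Theorems 5.1 and 6.1 give
$$e^{\pi\theta_-\sqrt K}\le\frac1{1-\eta^*_{2,K}}\le4e^{\pi\theta_+\sqrt K}.$$
Take logarithms, divide by $\sqrt K$, and let $\theta_\pm\to\sqrt{\log4}$. ☐

## 7. Verification

Unlike the certificates of [2], the proofs here have not been machine-checked. The numerical certificates are the $4\times4$ matrix arithmetic of Section 3 and the polynomial identities of Section 4.1. They are printed with exact coefficients and can be checked by hand. No proof depends on how a certificate was found.

Apart from textbook analysis, we rely on two cited results: Fejér's inequality [8], stated in Section 5.3, and the two-matrix case of $\|W_{\rm rs}\|\le\|W_{\rm gd}\|$ [5], stated in Section 1.2. The latter is also proved in [2, Theorem 6.1]. References [6], [7] and [9] are cited for ideas only.

## References

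[1] C. Yun, S. Sra and A. Jadbabaie, *Can single-shuffle SGD be better than reshuffling SGD and GD?*, arXiv:2103.07079; open-problem version in Proceedings of COLT 2021, PMLR **134**, 4653–4658. Theorem numbers refer to the preprint.

[2] Korea Superintelligence Labs, *The constant $\eta_{2,K}=1$ is impossible: an exact counterexample to the single-shuffle inequality at $n=2$, $K=2$, $d=4$*, preprint, 2026.

[3] B. Peng, *A resolution of the SS–RS–GD inequalities*, arXiv:2607.22620, 2026.

[4] X. Liu, *Why and when does random reshuffling beat SGD?*, arXiv:2612.12053, 2026.

[5] B. Recht and C. Ré, *Toward a noncommutative arithmetic-geometric mean inequality: conjectures, case-studies, and consequences*, Proceedings of COLT 2012, PMLR **23**, 11.1–11.24.

[6] W. G. Strang, *Eigenvalues of Jordan products*, Amer. Math. Monthly **69** (1962), 37–40.

[7] O. Brune, *Synthesis of a finite two-terminal network whose driving-point impedance is a prescribed function of frequency*, J. Math. and Phys. **10** (1931), 191–236.

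[8] L. Fejér, *Über trigonometrische Polynome*, J. Reine Angew. Math. **146** (1916), 53–82.

[9] D. Sarason, *Generalized interpolation in $H^\infty$*, Trans. Amer. Math. Soc. **127** (1967), 179–203.
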